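\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\Large\bf Weighted allocations, their unbiased estimators,\\ and the Hardy space}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The usual estimator of a weighted capital allocation is a linear combination of concomitants, and it is biased. We ask for which weight functions $w$ the bias can be removed by making the sample size random, with the variance and the expected sample size bounded over all risks of a given range. Under a standard growth condition at the endpoints, such an estimator that is additive over business lines exists if and only if $w'$ belongs locally to the real Hardy space $H^1$. For non-decreasing weights this means absolute continuity together with local integrability of $w'\log^+w'$. If the weight is also piecewise convex or concave, the same criterion governs arbitrary sequential estimators. The indicator weight fails the criterion, and for it we find the price of reducing the bias by a factor $\varepsilon$. The minimax variance grows like $\log^2(1/\varepsilon)$ for the tail conditional allocation, but only like $\log(1/\varepsilon)$ for the tail conditional expectation.

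\medskip\noindent
{\it Key words and phrases:} weighted allocation, concomitant, unbiased estimation, sequential estimation, Hardy space.

\medskip\noindent
{\it 2020 MSC:} Primary: 62G05, 62L12; Secondary: 42B30, 62P05, 65C05.
\end{abstract}

\section{Introduction}

Weighted capital allocation rules (Furman and Zitikis, 2008) include the tail conditional allocation and the allocations generated by distortion risk measures. Their natural estimators are linear combinations of concomitants (e.g., Yang, 1981), whose large-sample behaviour has been studied in some detail (e.g., Gribkova and Zitikis, 2017; Gribkova et al., 2022; and references therein). These estimators are biased. This matters when scenarios come from a simulation model and many short runs are averaged, because averaging reduces only the variance. Polynomial weights admit unbiased $U$-statistics (Serfling and Xiao, 2007), and for other functionals the bias can often be removed by randomizing the sample size (e.g., McLeish, 2011; Rhee and Glynn, 2015; Blanchet and Glynn, 2015; Blanchet et al., 2019). That literature supplies sufficient conditions. Here we ask exactly which weight functions allow the bias to be removed, and what reducing it costs for the most popular weight that does not. Unbiasedness is meant in the classical sense; for a risk-based notion, see Bielecki et al.\ (2019).

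Let $X$ be the risk of a business line and $Y$ that of the company. If the cumulative distribution function (cdf) $F_Y$ is continuous, then $U=F_Y(Y)$ is uniform on $(0,1)$. For an integrable weight function $w$, the weighted allocation is $\Pi_w=\Delta_w/\int_0^1w(t)\dd t$, where
\[
\Delta_w=\E[Xw(U)]=\int_0^1g(t)w(t)\dd t
\]
and $g(t)=\E[X\mid U=t]$ is the quantile-regression function. The denominator is known, and so we work with $\Delta_w$. The case $X=Y$ gives the weighted premium. The weight $w(t)=\1\{t>p\}$ gives the tail conditional allocation and, when $X=Y$, the tail conditional expectation.

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$. Gribkova and Zitikis (2017) estimate $\Delta_w$ by
\begin{equation}\label{est}
\widehat\Delta_n(w)=\frac1n\sum_{k=1}^nX_{[k:n]}\,w\Big(\frac k{n+1}\Big),
\end{equation}
where the concomitant $X_{[k:n]}$ is the $X$-value paired with the $k$th smallest of $Y_1,\dots,Y_n$. Their central limit theorem assumes that $g$ is locally of bounded variation, that $w$ is piecewise H\"older of order greater than $1/2$, and that $w$ is differentiable near $0$ and $1$, where
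\begin{equation}\label{tail}
|w(t)|+t(1-t)|w'(t)|\le c\,\big(t(1-t)\big)^{-\kappa/2}\quad\text{for some }\kappa\in[0,1).
\end{equation}
We keep condition \eqref{tail}, but impose no regularity on $g$. Our model $\mathcal P$ consists of all laws of $(X,Y)$ such that $|X|\le1$ and $F_Y$ is continuous.

A \emph{sequential estimator} consists of a stopping time $N\ge0$ and a statistic $T$ computed from the first $N$ pairs. Both may use independent randomization. We call the estimator
\begin{itemize}
\item \emph{exact} if $\E[T]=\Delta_w$ for every law in $\mathcal P$, and $\E[N]$ and $\mathbf{Var}[T]$ are bounded on $\mathcal P$;
\item \emph{additive} if $T=\sum_{i\le N}a_iX_i$, where $N$ and the $a_i$ depend only on the $Y$-values and the randomization;
\item \emph{concomitant-based} if $N$ is independent of the data and $T=\sum_{k\le N}a_{k,N}X_{[k:N]}$ for a non-random array $(a_{k,n})$.
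\end{itemize}
Additivity is natural in capital allocation. One run then serves all business lines, and their estimated allocations add up to the estimate for the company. Concomitant-based estimators are additive.

Section \ref{main} states the results and Section \ref{proofs} proves them. The letter $c$ stands for positive constants, not always the same. We write $\|Z\|=(\E[Z^2])^{1/2}$ for random variables and $\|f\|_q$ for the $L_q$-norms of functions.

\section{Main results}\label{main}

A \emph{bump} on a bounded interval $I$ is a function on $\mathbb R$ that vanishes outside $I$ and has Lipschitz constant at most $1/|I|$. The real Hardy space $H^1$ consists of the sums $\sum_i\lambda_ib_i'$, where the $b_i$ are bumps and $\sum_i|\lambda_i|<\infty$ (Coifman, 1974; Stein, 1993, Chapter III). It is a proper subspace of $L_1$.

\begin{theorem}\label{th1}
Let $w$ be integrable and satisfy \eqref{tail}. The following statements are equivalent:
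\begin{enumerate}[{\rm (i)}]
\item $\Delta_w$ has an exact additive estimator;
\item $\Delta_w$ has an exact concomitant-based estimator;
\item for every smooth $\chi$ with compact support in $(0,1)$, the distributional derivative $(\chi w)'$ belongs to $H^1$.
\end{enumerate}
\end{theorem}

The estimator that we construct has the randomized multilevel form of Blanchet and Glynn (2015). Put $D_0(w)=\widehat\Delta_1(w)$ and, for $l\ge1$,
\begin{equation}\label{D}
D_l(w)=\widehat\Delta_{2^l}(w)-\tfrac12\big(\widehat\Delta^{(1)}_{2^{l-1}}(w)+\widehat\Delta^{(2)}_{2^{l-1}}(w)\big),
\end{equation}
where the superscripts refer to the two halves of the sample. A level $l$ is drawn at random, and $D_l(w)$ is divided by the probability of that level. The usual analysis requires $\E[D_l^2]=O(2^{-(1+\alpha)l})$ for some $\alpha>0$ (Blanchet et al., 2019, Assumption 1). We use no such rate. Instead, we bound $2^{l/2}\|D_l(w)\|$ by a product of two square-summable sequences, one of which depends on $w$ alone and determines the level probabilities.

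The estimator in (ii) keeps its properties for unbounded risks with $\E[X^2\mid Y]\le1$. Indeed, given $N$ and the $Y$-values, its mean is the same estimator computed from $(g(U),Y)$. Its conditional variance is at most $\sum_ka_{k,N}^2$, whose expectation is the value of $\E[T^2]$ when $X$ is a random sign independent of $Y$.

For monotone weights, the criterion is elementary.

\begin{corollary}\label{cor}
Let $w$ be monotone and satisfy \eqref{tail}. Then statements {\rm (i)--(iii)} hold if and only if $w$ is locally absolutely continuous and $|w'|\log^+|w'|$ is locally integrable on $(0,1)$.
\end{corollary}

The corollary covers the proportional hazards weight $\nu(1-t)^{\nu-1}$ for every $\nu>1/2$. It also covers $((t-p)^+)^a$ for every $a>0$, however small. For such weights, averages of independent copies of $T$ obey the classical central limit theorem and can be studentized by their sample variance, whatever the function $g$ is.

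The next theorem drops both additivity and uniformity over $\mathcal P$.

\begin{theorem}\label{th2}
Let $w$ be non-decreasing and integrable. Suppose that some sequential estimator is unbiased for $\Delta_w$ and has finite $\E[N]$ and $\E[T^2]$ under every law in $\mathcal P$. Then, for every $p\in(0,1)$ and $\tau=\min\{p,1-p\}/2$,
\begin{equation}\label{dini}
\int_0^\tau\frac{w(p+u)-w(p-u)}u\dd u<\infty .
\end{equation}
If, moreover, $w$ satisfies \eqref{tail} and is convex or concave on each of the open intervals into which finitely many points cut $(0,1)$, then such an estimator exists if and only if statements {\rm (i)--(iii)} hold.
\end{theorem}

For example, the weight $w(t)=|\log(t-p)|^{-\beta}\1\{t>p\}$ is non-decreasing and absolutely continuous for every $\beta>0$. It has an exact estimator when $\beta>1$. When $\beta\le1$, every unbiased estimator has infinite variance or infinite expected sample size for some bounded risk. We do not know whether additivity can be dropped from Theorem \ref{th1} for all weights.

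Relations between the smoothness of a target and the cost of estimating it sequentially go back to Wolfowitz (1947). For functions of a coin's bias, see Bhandari and Bose (1990) and, in the related problem of exact simulation, Holtz et al.\ (2011). Those works deal with one given function of a scalar parameter. In our problem the lower bounds come from choosing $g$ unfavourably at many scales at once.

The weight $w(t)=\1\{t>p\}$ violates \eqref{dini}. For this weight, estimator \eqref{est} has bias and standard deviation $O(n^{-1/2})$ on $\mathcal P$, and we may ask what it costs to shrink the bias by a factor $\varepsilon$ without enlarging the sampling budget. For $\mathcal Q\subset\mathcal P$, let $V_{n,\varepsilon}(\mathcal Q)$ be the infimum of $\sup_{\mathcal Q}\mathbf{Var}[T]$ over all sequential estimators such that
\[
\E[N]\le n\quad\text{and}\quad|\E[T]-\Delta_w|\le\varepsilon n^{-1/2}\quad\text{throughout }\mathcal Q .
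\]
Let $\mathcal P_=$ consist of the laws in $\mathcal P$ with $X=Y$.

\begin{theorem}\label{th3}
Let $w(t)=\1\{t>p\}$ with $p\in(0,1)$. For all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,
\[
V_{n,\varepsilon}(\mathcal P)\asymp\frac{\log^2(1/\varepsilon)}n
\qquad\text{and}\qquad
V_{n,\varepsilon}(\mathcal P_=)\asymp\frac{\log(1/\varepsilon)}n ,
\]
where $\varepsilon_0>0$ and the constants in the two-sided bounds depend only on $p$.
\end{theorem}

The upper bound for $\mathcal P$ is essentially that of Levy et al.\ (2020), who use a truncated multilevel scheme for the gradient of the conditional value at risk. Their lower bounds concern optimization and leave logarithmic factors open. Theorem \ref{th3} shows that no sequential estimator of the allocation can avoid either logarithm. For the premium, one of them is saved by letting the sample size depend on the data.

\section{Proofs}\label{proofs}

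\paragraph{Proof of Theorem \ref{th1}.}
Clearly, (ii) implies (i). We prove the other two implications in turn.

\paragraph{\it Part 1: (iii) implies (ii).}
Let $U_i=F_Y(Y_i)$, extend $g$ by zero, and put $G(s)=\int_0^sg(t)\dd t$. Define
\begin{gather*}
\alpha_n(s)=\frac1n\sum_{i\le n}\1\{U_i\le s\}-s,\\
C_n(s)=\frac1n\sum_{k\le(n+1)s}X_{[k:n]},\qquad C_n^0(s)=\frac1n\sum_{i\le n}X_i\1\{U_i\le s\}.
\end{gather*}
Both $nC_n(s)$ and $nC_n^0(s)$ are partial sums of concomitants. Comparing the numbers of terms, we get
\begin{equation}\label{crude}
|C_n(s)-C_n^0(s)|\le|\alpha_n(s)|+1/n .
\end{equation}
We need a refinement in the spirit of Bahadur (1966).

\begin{lemma}\label{bahadur}
If $v:=ns(1-s)\ge1/2$, then, for every law in $\mathcal P$,
\[
\big\|C_n(s)-C_n^0(s)-G(s-\alpha_n(s))+G(s)\big\|\le c\,v^{1/4}/n .
\]
\end{lemma}

\begin{proof}
Let $e$ be the variable inside the norm, $\alpha=\alpha_n(s)$ and $s^*=s-\alpha$. If $|\alpha|>s(1-s)$, then \eqref{crude} gives $|e|\le2n\alpha^2/v+1/n$. Otherwise $s^*\in(0,1)$, and we put
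\[
e_1=\alpha_n(s^*)-\alpha_n(s),\qquad e_2=C_n^0(s^*)-C_n^0(s)-G(s^*)+G(s).
\]
Exactly $n(s+e_1)$ of the $U_i$ are at most $s^*$, and so $|e|\le|e_1|+|e_2|+1/n$.

Given $\alpha$, the pairs $(X_i,U_i)$ on the same side of $s$ as $s^*$ form a sample from the corresponding conditional law. Their number is $1+\vartheta$ times its expectation, where $0\le\vartheta\le n|\alpha|/v\le1$. Hence each of $e_1$ and $e_2$ has conditional mean at most $n\alpha^2/v$ in absolute value, and conditional variance at most $2|\alpha|/n$. Therefore
\[
n^2\E[e^2]\le c\big(1+\E|n\alpha|+v^{-2}\E[(n\alpha)^4]\big)\le c\,v^{1/2},
\]
because $\E[(n\alpha)^2]=v$ and $\E[(n\alpha)^4]\le3v^2+v$.
\end{proof}

We say that numbers $x_l(P)\ge0$, indexed by $l$ and $P\in\mathcal P$, are \emph{$K$-controlled} if
\[
x_l(P)\le\sqrt{q_lv_l(P)},\qquad\sum_lq_l\le K,\qquad\sum_lv_l(P)\le K
\]
for some $q_l,v_l(P)\ge0$, where $q_l$ does not depend on $P$. By the Cauchy--Schwarz inequality, a countable sum of $K_i$-controlled families is $(\sum_iK_i)$-controlled. A sequence that does not depend on $P$ is controlled by its sum. We call an interval $I\subset(0,1)$ \emph{interior} if its distance $d(I)$ from $\{0,1\}$ is at least $|I|$.

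\begin{lemma}\label{bump}
If $b$ is a bump on an interior interval $I$, then the numbers $2^{l/2}\|D_l(b)\|$ are $c\sqrt{d(I)}$-controlled, with an absolute constant $c$.
\end{lemma}

\begin{proof}
Write $\delta=|I|$ and $d=d(I)$. On $I$ we have $d\le\min\{s,1-s\}\le2d$. Counting the points $k/(m+1)$ in $I$ gives $|\widehat\Delta_m(b)|\le2\delta+m^{-1}\1\{4dm\ge1\}$. Thus
\[
2^{l/2}|D_l(b)|\le c\,2^{l/2}\delta+c\,2^{-l/2}\1\{2^{l+2}d\ge1\},
\]
and these bounds add up to at most $c\sqrt d$ over the levels with $2^{l-1}<d/\delta^2$.

For the remaining levels, put $n=2^{l-1}$ and $\gamma=\gamma_l=\delta^{-1}\sqrt{d/n}$. The $\gamma_l$ are at most $1$ and decrease geometrically, so each fixed positive power of them has a bounded sum. Also, $1/2\le ns(1-s)\le2nd$ on $I$.

\emph{Step 1: reduction to a bilinear form.} Let $\alpha^{(1)}$ and $\alpha^{(2)}$ be the processes $\alpha_n$ of the two half-samples. Parametrize $I$ by $s=s_0+\delta x$, $0\le x\le1$, and put
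\[
f(x)=\delta b'(s),\qquad h(x)=g(s),\qquad\beta_i(x)=\alpha^{(i)}(s)/\delta .
\]
The first two formulas apply to all real $x$, so that $|f|\le\1_{[0,1]}$ and $|h|\le1$. Extend $\beta_i$ by $\beta_i(0)$ to the left of $[0,1]$ and by $\beta_i(1)$ to the right. With $A=\sup_{i,x}|\beta_i(x)|$, we have
\begin{equation}\label{beta}
\E[A^4]\le c\gamma^4,\qquad\|\beta_i(x)-\beta_i(y)\|\le\gamma|x-y|^{1/2}.
\end{equation}
The second bound follows from the binomial variance and $\delta\le d$. For the first, assume by symmetry that $s_0=d$, so that $d+\delta\le2/3$, and apply Doob's inequality to the martingale $\alpha_n(s)/(1-s)$.

For a function $H$, write
\[
\mathcal DH(x)=H\Big(x-\frac{\beta_1(x)+\beta_2(x)}2\Big)-\frac{H(x-\beta_1(x))+H(x-\beta_2(x))}2 ,
\]
and let $\Lambda(f,h)=\int f(x)\mathcal DH(x)\dd x$, where $H$ is any primitive of $h$. Note that
\begin{equation}\label{taylor}
|\mathcal DH(x)|\le A\|H'\|_\infty,\qquad|\mathcal DH(x)|\le A\int_{-A}^A|H''(x+u)|\dd u ,
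\end{equation}
the latter for smooth $H$. We have $\widehat\Delta_m(b)=-\int b'(s)C_m(s)\dd s$, and the terms $C_m^0(s)-G(s)$ cancel in \eqref{D}. Since $\|b'\|_1\le1$, Lemma \ref{bahadur} yields
\[
2^{l/2}\|D_l(b)\|\le c\sqrt d\,\big(\gamma^{-1}\|\Lambda(f,h)\|+\gamma^{1/2}\big).
\]
It remains to show that the numbers $\gamma^{-1}\|\Lambda(f,h)\|$ are $c$-controlled. Replacing $h$ by $h\1_{[-1,2]}$ changes $\Lambda(f,h)$ by at most $A\1\{A>1\}\le A^2$, whose norm is at most $c\gamma^2$. We may therefore assume that $h$ vanishes outside $[-1,2]$.

\emph{Step 2: separation of frequencies.} Let $k$ be an even Schwartz function and $\tilde f\in L_1$. Both $\Lambda(k*\tilde f,h)$ and $\Lambda(\tilde f,k*h)$ are integrals of $k(u)\tilde f(x)$ against a second difference of $H$ near $x+u$. The first uses the shifts $\beta_i(x+u)$ and the second uses $\beta_i(x)$. Since $|H'|\le1$, bound \eqref{beta} gives
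\begin{equation}\label{comm}
\|\Lambda(k*\tilde f,h)-\Lambda(\tilde f,k*h)\|\le2\gamma\|\tilde f\|_1\int|k(u)|\,|u|^{1/2}\dd u .
\end{equation}

Take a standard Littlewood--Paley pair of even real Schwartz functions $\phi$ and $\psi$. That is, their Fourier transforms satisfy $\hat\phi(0)=1$ and $\hat\psi(\xi)^2=\hat\phi(\xi)^2-\hat\phi(2\xi)^2$, and $\hat\psi$ is supported in $\{1/2\le|\xi|\le2\}$. Put $\phi_j=2^j\phi(2^j\cdot)$, $\psi_j=2^j\psi(2^j\cdot)$, $f_j=\psi_j*f$ and $h_j=\psi_j*h$. Choose the integer $j_0$ so that $2^{j_0}\le\gamma^{-1/2}<2^{j_0+1}$. Then
\[
f=\phi_{j_0}*\phi_{j_0}*f+\sum_{j>j_0}\psi_j*f_j\quad\text{in }L_1 .
\]
Apply \eqref{comm} to each term. The errors total at most $c\gamma2^{-j_0/2}\le c\gamma^{5/4}$. By \eqref{taylor}, the norm of $\Lambda(\phi_{j_0}*f,\phi_{j_0}*h)$ is at most $c\,2^{j_0}\|A^2\|\le c\gamma^{3/2}$. Hence
\begin{equation}\label{split}
\|\Lambda(f,h)\|\le c\gamma^{5/4}+\sum_{j>j_0}\|\Lambda(f_j,h_j)\| .
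\end{equation}

\emph{Step 3: factorization.} Let $H_j$ be the square-integrable primitive of $h_j$. By Plancherel's theorem, $\|H_j\|_2\le c\,2^{-j}\|h_j\|_2$ and $\|h_j'\|_2\le c\,2^j\|h_j\|_2$. From \eqref{taylor} we get
\[
\|\mathcal DH_j\|_2\le cA^22^j\|h_j\|_2 .
\]
Integrating the inequality $\sup_{|u|\le A}H_j^2(x+u)\le H_j^2(x)+2\int_{-A}^A|H_jh_j|(x+u)\dd u$, we also get
\[
\|\mathcal DH_j\|_2^2\le c\,(4^{-j}+A2^{-j})\|h_j\|_2^2 .
\]
Use the first bound when $2^j\gamma\le1$ and the second otherwise. The result is
\[
\gamma_l^{-1}\|\Lambda(f_j,h_j)\|\le c\,e_{jl}\|f_j\|_2\|h_j\|_2,\qquad e_{jl}=\min\{2^j\gamma_l,(2^j\gamma_l)^{-1/2}\}.
\]
The sum of these bounds over $j$ is at most $c\sqrt{q_lv_l}$, where
\[
q_l=\sum_je_{jl}\|f_j\|_2^2,\qquad v_l=\sum_je_{jl}\|h_j\|_2^2 .
\]
The $q_l$ depend only on $b$. Since $\sum_le_{jl}\le c$ for every $j$, Plancherel's theorem gives $\sum_lq_l\le c\|f\|_2^2\le c$ and $\sum_lv_l\le c\|h\|_2^2\le c$. Together with \eqref{split}, this proves the lemma.
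\end{proof}

Now assume (iii). After a change on a null set, $w$ is continuous on $(0,1)$. We claim that, at every point of $(0,1)$,
\begin{equation}\label{atoms}
w=\sum_i\lambda_ib_i\qquad\text{with}\qquad\sum_i|\lambda_i|\sqrt{d(I_i)}<\infty ,
\end{equation}
where the $b_i$ are bumps on interior intervals $I_i$.

Take $\chi$ in (iii) equal to $1$ outside small neighbourhoods of $0$ and $1$. Near $0$, multiply $(1-\chi)w$ by the piecewise linear partition of unity with nodes $2^{-k/2}$. By \eqref{tail}, each piece is a bump on an interval $[d_k,2d_k]$, $d_k=2^{-(k+1)/2}$, times a coefficient $O(d_k^{-\kappa/2})$. These coefficients satisfy \eqref{atoms} because $\kappa<1$. The same applies near $1$.

By (iii), $\chi w$ is a sum of bumps with summable coefficients. Choose finitely many Lipschitz functions, each vanishing outside an interior interval, that add up to $1$ on the support of $\chi$. The product of one of them with a bump is a bounded multiple of a bump on the intersection of the two intervals, which is interior. This proves \eqref{atoms}.

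By Lemma \ref{bump} and \eqref{atoms}, the numbers $2^{l/2}\|D_l(w)\|$ are $K$-controlled for some $K<\infty$, and we may take all $q_l>0$. Let $Q=\sum_l2^{-l}q_l$. Draw level $l$ with probability $\rho_l=2^{-l}q_l/Q$, and put $N=2^l$ and $T=D_l(w)/\rho_l$. Then
\[
\E[N]\le K/Q,\qquad\E[T^2]=Q\sum_l2^l\|D_l(w)\|^2/q_l\le QK ,
\]
and $\E[T]=\lim_l\E[\widehat\Delta_{2^l}(w)]$. For each $i$, bound \eqref{crude} gives $\E[\widehat\Delta_{2^l}(b_i)]\to\Delta_{b_i}$, and Lemma \ref{bump} bounds these expectations by $c\sqrt{d(I_i)}$. The series \eqref{atoms} also converges in $L_1$, and so $\E[T]=\Delta_w$ by dominated convergence.

Finally, average $T$ over all orderings of the $N$ observations. This makes it concomitant-based, keeps its mean, and does not increase its variance. Statement (ii) follows.

\paragraph{\it Part 2: (i) implies (iii).}
Let an exact additive estimator satisfy $\E[N]\le M$ and $\E[T^2]\le V$ on $\mathcal P$. We first remove its dependence on anything but ranks, using Ramsey's theorem in the manner of Moran et al.\ (1985).

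Call the intervals $(m,m+1)$, $m\in\mathbb N$, cells. Given a set $S$ of $n$ cells, let $Y_1,\dots,Y_n$ consist of one uniform point from each of them, in random order. In this experiment, let $\rho_n(S)=\PP(N=n)$, and let $c_{k,n}(S)$ be the expectation of $\1\{N=n\}$ times the coefficient attached to the point in the $k$th cell. The experiment arises from uniform sampling on the union of the cells by conditioning on an event of probability $n!/n^n$. Taking for $X$ the indicator of the $k$th cell, we obtain
\[
c_{k,n}(S)^2\le\rho_n(S)\,Vn^n/n! .
\]
Ramsey's theorem and a diagonal argument now give cells $I_1<I_2<\cdots$ such that, for every $n$ and $k$, these bounded quantities converge as $S\subset\{I_1,I_2,\dots\}$ and the first cell of $S$ tends to infinity. By the last display, the limits can be written as $\rho_n$ and $\rho_na_{k,n}$.

For continuous $g$ with $|g|\le1$, put $T_n(g)=\sum_ka_{k,n}g(U_{k:n})$, where the $U_{k:n}$ are uniform order statistics. Let $Y$ be uniform on $I_{K+1}\cup\dots\cup I_{2K}$, and let $X=g(i/K)$ on $I_{K+i}$. As $K\to\infty$, the first $n$ observations fall in distinct cells with probability tending to $1$. Consequently,
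\begin{gather*}
\PP(N=n)\to\rho_n,\qquad\E[T;N=n]\to\rho_n\E[T_n(g)],\\
\liminf\E[T^2;N=n]\ge\rho_n\E[T_n(g)^2],
\end{gather*}
the last by the Cauchy--Schwarz inequality given the occupied cells. Furthermore, $\Delta_w\to\int gw$ and $\E[|T|;N>n]\le\sqrt{MV/n}$. It follows that $\sum_nn\rho_n\le M$ and $\sum_n\rho_n\|T_n(g)\|^2\le V$, and that
\begin{equation}\label{rank}
\sum_n\rho_n\E[T_n(g)]=\int_0^1g(t)w(t)\dd t,\qquad\sum_n\rho_n\sqrt n\,\|T_n(g)\|\le\sqrt{MV}.
\end{equation}

We have $\E[T_n(g)]=\int gB_n$, where the polynomial $B_n$ is the combination of the densities of the $U_{k:n}$ with coefficients $a_{k,n}$. Fix $\tau\in(0,1/2)$, and put $J=[\tau,1-\tau]$ and
\begin{equation}\label{ell}
\ell=\tau^{-1}\big(\1_{(0,\tau)}-\1_{(1-\tau,1)}\big).
\end{equation}
For $|h|\le\tau$, the density $1+h\ell$ has cdf $t+h$ on $J$. Hence, if $g$ vanishes outside $J$,
\[
\int g(t)B_n(t+h)\dd t=\E\Big[T_n(g)\prod_{i\le n}\big(1+h\ell(U_i)\big)\Big].
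\]
The coefficient of $h^m$ in the product has second moment $\binom nm(2/\tau)^m$. Comparing coefficients, we find
\[
\Big|\int gB_n^{(m)}\Big|\le\sqrt{m!}\,(2n/\tau)^{m/2}\|T_n(g)\|,\qquad m\ge0 .
\]
Put $W_l=\sum_{4^l\le n<4^{l+1}}\rho_nB_n$. By \eqref{rank},
\[
\sum_{l\ge0}2^{l(1-m)}\Big|\int gW_l^{(m)}\Big|\le\kappa_m:=\sqrt{m!}\,(8/\tau)^{m/2}\sqrt{MV}.
\]
Since $g$ is arbitrary, every finite sum $\sum_l\pm2^{l(1-m)}W_l^{(m)}$ has norm at most $\kappa_m$ in $L_1(J)$. The case $m=0$ shows that $\sum_lW_l$ converges in $L_1(J)$, and its sum is $w$ by \eqref{rank}. Averaging over the signs and using Khintchine's inequality, we get
\begin{equation}\label{square}
\int_J\Big(\sum_l\big|2^{l(1-m)}W_l^{(m)}(t)\big|^2\Big)^{1/2}\dd t\le c\kappa_m .
\end{equation}
By Taylor's formula,
\[
W_l^*(t):=\sum_{i=0}^22^{l(1-i)}\sup_{|u|\le2^{1-l}}|W_l^{(i)}(t+u)|
\le\sum_{i=0}^2\sum_{m\ge0}\frac{2^m}{m!}\big|2^{l(1-i-m)}W_l^{(i+m)}(t)\big| .
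\]
Since $\sum_m2^m\kappa_{m+i}/m!<\infty$, bound \eqref{square} and Minkowski's inequality show that $(\sum_l(W_l^*)^2)^{1/2}$ is integrable on $J$. We now use a special case of the molecular synthesis theorem.

\begin{theorem}[Frazier and Jawerth, 1990, Theorem 3.5]\label{FJ}
For each dyadic interval $Q$, let $m_Q$ vanish outside the concentric interval $3Q$, have integral zero, and have Lipschitz constant at most $1/|Q|$. If $(\sum_Qs_Q^2\1_Q)^{1/2}\in L_1$, then $\sum_Qs_Qm_Q$ converges in $H^1$.
\end{theorem}

Given $\chi$, choose $\tau$ so that the interior of $J$ contains its support. For each $l$, take a smooth partition of unity $(\omega_Q)$, indexed by the dyadic intervals of length $2^{-l}$, with $\omega_Q$ supported in $3Q$ and $|\omega_Q^{(i)}|\le c\,2^{li}$ for $i\le2$. When $l$ is large, $\omega_Q\chi$ vanishes unless $Q\subset J$. By Leibniz's rule, $(\omega_Q\chi W_l)'=s_Qm_Q$ with $s_Q=c\inf_QW_l^*$ and with $m_Q$ as in Theorem \ref{FJ}. The finitely many functions $(\chi W_l)'$ with small $l$ are multiples of derivatives of bumps. Hence $\sum_l(\chi W_l)'$ converges in $H^1$. Its sum is $(\chi w)'$, which establishes (iii) and completes the proof of Theorem \ref{th1}.

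\paragraph{Proof of Corollary \ref{cor}.}
We use two results of Stein (1969; see also Stein, 1993, Chapter III, \S5.3). First, a compactly supported $f$ with integral zero and $|f|\log^+|f|\in L_1$ belongs to $H^1$. Second, if $f\in H^1$ is non-negative on an open interval, then $f\log^+f$ is locally integrable there. The first result, applied to $f=(\chi w)'$, gives sufficiency. Conversely, (iii) makes the monotone function $w$ locally absolutely continuous, because $H^1\subset L_1$. It remains to apply the second result to $\pm(\chi w)'$, with $\chi=1$ near any given compact subset of $(0,1)$.

\paragraph{Proof of Theorem \ref{th2}.}
We start with a second-order counterpart of the inequality of Wolfowitz (1947).

\begin{lemma}\label{coin}
Let $\xi_1,\xi_2,\dots$ be independent signs with mean $x$. Let a sequential estimator based on them satisfy $\E_x[N]\le M$ and $\E_x[T^2]\le V$ for all $x$ in an interval $\mathcal X\subset[-1/4,1/4]$. Then there are non-negative functions $\Phi_r$ and $\Psi_r$ on $\mathcal X$, $0<r\le1$, with the following properties.
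\begin{enumerate}[{\rm (a)}]
\item If $r_{j+1}\le r_j/2$ for all $j$, then $\sum_j\Phi_{r_j}\le c\sqrt{MV}$ and $\sum_j\Psi_{r_j}\le cM$.
\item For every $x\in\mathcal X$ and $r$, there is an affine function $a$ such that, for all $y\in\mathcal X$ with $|y-x|\le r$,
\[
|\E_y[T]-a(y)|\le cr\min\Big\{\Phi_r(x)+\Phi_r(y),\sqrt{V\Psi_r(x)}\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_n=\sum_{i\le n}(\xi_i-x)$ and $R_n(x)=\sqrt n+\max_{k\le n}|S_k|$. Doob's inequality and Wald's identity give $\E_x[R_N(x)^2]\le10M$. Put
\[
\Theta_r=\min\{rR_N(x)^2,1/r\},\qquad\Phi_r(x)=\E_x[|T|\Theta_r],\qquad\Psi_r(x)=\E_x[\Theta_r^2].
\]
Summing geometric series gives $\sum_j\Theta_{r_j}\le cR_N(x)$, and (a) follows.

The likelihood ratio of $y$ against $x$ is $Z_n=\prod_{i\le n}(1+u(\xi_i-x))$, where $u=(y-x)/(1-x^2)$. Since $|u(\xi_i-x)|\le2/3$, we have $|\log Z_n-uS_n|\le cr^2n$. Let $\nu$ be the first $n$ with $R_n(x)>1/r$. It is a bounded stopping time, and $R_\nu(x)\le4/r$. Hence $Z_\nu\le c$, and $|Z_n-1-uS_n|\le cr^2R_n(x)^2$ for $n<\nu$. With $a(y)=\E_x[T(1+uS_N);N<\nu]$, we obtain
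\[
|\E_y[T]-a(y)|\le cr\Phi_r(x)+\E_y[|T|;N\ge\nu].
\]
Note that $\Phi_r(x)\le\sqrt{V\Psi_r(x)}$. We estimate the last term in two ways.

First, if $R_N(y)\le1/(2r)$, then $R_N(x)\le1/(2r)+rN<1/r$. So $N\ge\nu$ implies $R_N(y)>1/(2r)$, and the term is at most $4r\Phi_r(y)$. Second,
\[
\PP_y(N\ge\nu)=\E_x[Z_\nu;N\ge\nu]\le c\,\PP_x(R_N(x)>1/r)\le cr^2\Psi_r(x),
\]
and so the term is at most $cr\sqrt{V\Psi_r(x)}$.
\end{proof}

We next embed such coins in $\mathcal P$. Fix $p\in(0,1)$, let $\tau=\min\{p,1-p\}/2$, and define $\ell$ by \eqref{ell}. Let $P^*\in\mathcal P$, and let $F$ be its cdf of $Y$. Take $0<\eta\le1/4$ and $0<r_0\le\eta\tau$. For a Borel function $g$ with $|g|\le\1_{[p-r_0,p+r_0]}$, let $Q_g$ be the mixture of $P^*$ and the law of $(g(F(Y)),Y)$, $Y\sim F$, with weights $1-\eta$ and $\eta$. Let $P_{g,h}$ have density $1+h\ell(F(y))$ with respect to $Q_g$. The law of $Y$ under $P_{g,h}$ does not depend on $g$, and its cdf equals $F+h$ wherever $\tau\le F\le1-\tau$. Thus
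\begin{equation}\label{theta}
\Delta_w(P_{g,h})-\Delta_w(P_{0,h})=\eta\,\theta_g(h),\qquad\theta_g(h):=\int g(t)w(t+h)\dd t .
\end{equation}
An observation from $P_{g,h}$ can be generated by drawing a sign with mean $h/\tau$ and then sampling from $P_{g,\tau}$ or $P_{g,-\tau}$ accordingly. Lemma \ref{coin} therefore applies to the family $P_{g,h}$, $|h|\le r_0$, for each fixed $g$.

\begin{lemma}\label{cantor}
Let $w$ be non-decreasing, with Lebesgue--Stieltjes measure $\mu$. Suppose that a sequential estimator satisfies $\E[N]\le M$, $\E[T^2]\le V$ and $|\E[T]-\Delta_w|\le\beta$ under all the laws $P_{g,h}$ with $|h|\le r_0$. Then, with $r_j=8^{-j}r_0$ and for every $L\ge1$,
\[
\sum_{j=1}^L\mu\big[p-\tfrac14r_j,\,p+\tfrac14r_j\big]\le2\mu[p-r_0,p+r_0]+c\big(\sqrt{MV}+8^L\beta/r_0\big),
\]
where $c$ depends only on $\tau$ and $\eta$.
\end{lemma}

\begin{proof}
We average over a Cantor-type set of shifts. Let $h=\sum_{j=1}^{L+1}\sigma_jr_j$, where the $\sigma_j$ are independent symmetric signs. Let $h^j$ be obtained from $h$ by reversing $\sigma_j$, and put
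\[
s_j(\theta)=\frac{\theta(h)-\theta(h^j)}{h-h^j}.
\]
The functional $s_j-s_{j+1}$ vanishes on affine functions. Apply it to the mean of $T$ under $P_{g,\cdot}$. By Lemma \ref{coin}(b), the absolute value of the result is at most $c$ times the sum of the values of $\Phi_{2r_j/\tau}$ at $h/\tau$, $h^j/\tau$ and $h^{j+1}/\tau$. These three points have the same law, which does not depend on $j$. We may thus take expectations and sum over $j$ by Lemma \ref{coin}(a). Doing the same for $g=0$ and using \eqref{theta}, we obtain
\begin{equation}\label{slopes}
\sum_{j=1}^L\big|\E[s_j(\theta_g)-s_{j+1}(\theta_g)]\big|\le B:=c\big(\sqrt{MV}+8^L\beta/r_0\big).
\end{equation}

Let $H_j$ be obtained from $h$ by replacing $\sigma_j$ with an independent uniform variable on $[-1,1]$. By Fubini's theorem, $\E[s_j(\theta_g)]=\int\E[g(s-H_j)]\,\mu(\mathrm ds)$.

Call the numbers $\sum_{1\le i<j}\pm r_i$ the $j$-centres. Let $A_j$ and $A_j^+$ be the sets of points within $r_j/2$ and $3r_j/4$, respectively, of a $j$-centre. Distinct $j$-centres are more than $13r_j$ apart. For $k>j$, each point of $A_k^+$ is at a distance between $6r_j/7$ and $8r_j/7$ from some $j$-centre. Hence the sets $A_j^+$ are disjoint.

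Take $g(t)=\sum_{i\le L}e_i\1_{A_i}(p-t)$ with signs $e_i$. In \eqref{slopes}, replace the $j$th absolute value by multiplication with $e_j$, and average over all choices of the signs. This gives $\int k(s-p)\,\mu(\mathrm ds)\le B$, where
\[
k(u)=\sum_{j=1}^L\big(\PP(H_j-u\in A_j)-\PP(H_{j+1}-u\in A_j)\big).
\]
The function $k$ vanishes for $|u|>r_0$. Since $|H_{j+1}-h|\le r_j/4$, the event $H_{j+1}-u\in A_j$ implies $h-u\in A_j^+$. The subtracted probabilities therefore add up to at most $1$. If $|u|\le r_j/4$, then $|u|+\sum_{i>j}r_i\le r_j/2$, and conditioning on all the signs gives $\PP(H_j-u\in A_j)\ge1/2$. Consequently,
\[
k(u)\ge\tfrac12\,\#\{j\le L:|u|\le r_j/4\}-\1\{|u|\le r_0\},
\]
and the lemma follows.
\end{proof}

The set $\mathcal P$ is complete in the total variation metric. On it, the finite function $\E[N]+\E[T^2]$ is lower semicontinuous, being the supremum over $k$ of the continuous functions $\E[\min\{N,k\}]+\E[\min\{T^2,k\};N\le k]$. By Baire's theorem, it is bounded on a closed ball, say with centre $P^*$ and radius $2\eta\le1/2$. With $r_0=\eta\tau$, this ball contains all the laws $P_{g,h}$ with $|h|\le r_0$. Lemma \ref{cantor} with $\beta=0$ shows that $\sum_{j\ge1}\mu[p-r_j/4,p+r_j/4]$ converges, which is equivalent to \eqref{dini}.

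Now let $w$ be piecewise convex or concave. By \eqref{dini} it is continuous, and hence locally absolutely continuous. Its derivative is locally bounded, except perhaps at the cut points. If $w'$ is unbounded on one side of a cut point $p$, then it increases towards $p$ on that side, and so $|t-p|w'(t)\le|w(t)-w(p)|\le1$ for $t$ close to $p$. For such $t$,
\[
w'(t)\log^+w'(t)\le w'(t)\log(1/|t-p|).
\]
The right-hand side is integrable near $p$ by \eqref{dini} and Fubini's theorem. Corollary \ref{cor} now yields (i)--(iii). The converse is obvious, and Theorem \ref{th2} is proved.

\paragraph{Proof of Theorem \ref{th3}.}
We establish the lower bounds first and the upper bounds second.

\paragraph{\it Part 1: lower bounds.}
Let an estimator meet the two constraints, and let $\sigma^2$ be the supremum of its variance over the class in question.

For the class $\mathcal P$, use Lemma \ref{cantor} with $\eta=1/4$, $r_0=\eta\tau/\sqrt n$, $\beta=\varepsilon/\sqrt n$, and a law $P^*$ under which $X=0$. Then $|\Delta_w(P_{g,h})|\le r_0$, and we may take $M=n$ and $V=\sigma^2+c/n$. Here $\mu$ is the unit mass at $p$. With $L=\lfloor\log_8(1/\varepsilon)\rfloor$, the lemma gives $L\le c+c\sqrt{n\sigma^2}$, which is the required bound when $\varepsilon$ is small.

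On the class $\mathcal P_=$, Fubini's theorem gives
\begin{equation}\label{tce}
\Delta_w=\int_p^1F_X^{-1}(t)\dd t=1-p-\int_{-1}^1(F_X(z)-p)^+\dd z .
\end{equation}
Let $X$ be uniform on $[-1,-1/2]$ with probability $p+\tau x$, and uniform on $[1/2,1]$ otherwise. This law is affine in $x\in[-1,1]$, so it can be generated from a sign with mean $x$. Let $\theta(x)$ be the value of \eqref{tce}. The last integrand is convex in $x$, and equals $\tau x^+$ when $|z|\le1/2$. Hence $2\theta(0)-\theta(r)-\theta(-r)\ge\tau r$.

Apply Lemma \ref{coin} to $T-\theta(0)$ on $\mathcal X=[-r_0,r_0]$, where now $r_0=1/(4\sqrt n)$. Since $\theta$ is Lipschitz, we may again take $M=n$ and $V=\sigma^2+c/n$. Whenever $r=2^{-j}r_0\ge8\varepsilon/(\tau\sqrt n)$ with $j\ge0$, we get
\[
\tau r/2\le\big|2\E_0[T]-\E_r[T]-\E_{-r}[T]\big|\le cr\sqrt{V\Psi_r(0)} .
\]
There are at least $\log_2(1/\varepsilon)-c$ such values of $r$. Dividing by $r$, squaring and summing, we find $\log_2(1/\varepsilon)\le c+cn\sigma^2$.

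\paragraph{\it Part 2: upper bounds.}
For $m=4^i$, $i\ge1$, and any integer $L\ge4$, we shall construct estimators with
\begin{equation}\label{goal}
\E[N]\le c_0Lm,\qquad|\E[T]-\Delta_w|\le\frac{c\,2^{-L}}{\sqrt m},\qquad
\mathbf{Var}[T]\le\begin{cases}cL/m&\text{on }\mathcal P,\\ c/m&\text{on }\mathcal P_= .\end{cases}
\end{equation}
This suffices. Take $L=\lceil2\log_2(1/\varepsilon)\rceil$ and the largest $m$ with $c_0Lm\le n$. If there is none, take $m=4$, run the estimator with probability $n/(4c_0L)$ and divide it by this probability, and return $0$ otherwise. In both cases the variance has the required order, and the bias is at most $c\,2^{-L}\sqrt{L/n}\le\varepsilon/\sqrt n$ for small $\varepsilon$.

For $\mathcal P$ we follow Levy et al.\ (2020). By \eqref{crude}, $\widehat\Delta_k(w)$ differs from the sample mean of the variables $X_j\1\{U_j>p\}$ by at most $2k^{-1/2}$ in norm. So its bias and standard deviation are $O(k^{-1/2})$, and $\|D_l(w)\|\le c\,2^{-l/2}$. Draw $j\in\{1,\dots,2L\}$ with probability $2^{-j}$, and add $2^jD_{2i+j}(w)$, computed from fresh data, to $\widehat\Delta_m(w)$. With the remaining probability, add nothing. The result has mean $\E[\widehat\Delta_{4^Lm}(w)]$ and satisfies \eqref{goal}.

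For $\mathcal P_=$ we start from the plug-in version of \eqref{tce} based on $m$ observations, whose variance is at most $1/m$. Fix $z\in[-1,1]$, and let $\xi_k=\1\{X_k\le z\}-p$. Write $h=F_X(z)-p$ for the mean of these variables and $\bar\xi_k$ for an average of $k$ of them. It is enough to construct, uniformly in $z$ and from at most $cLm$ observations on average, a statistic $R$ with
\begin{equation}\label{R}
\big|\E[R]-h^++\E[\bar\xi_m^{\,+}]\big|\le c\,2^{-L}/\sqrt m,\qquad\E[R^2]\le c/m .
\end{equation}
Indeed, we then draw $z$ uniformly, compute $R$ from fresh data, and subtract $2R$ from the plug-in estimator.

For $u=u_j=2^{-j}$, $i\le j\le i+L$, consider the following test of Wald's type. Run the walk $S_k=\sum_{s\le k}(\xi_s-u)$ until $S_k\le-1/u$, or $S_k\ge L/u$, or $k=L/u^2$. Put $\zeta_j=0$ in the first case and $\zeta_j=1$ otherwise. Let $t_j\le L/u^2$ be the expected duration. We claim that
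\begin{equation}\label{test}
\begin{aligned}
\PP(\zeta_j=1)&\le2e^{-L/16-|h|/(2u)},&\quad t_j&\le4/u^2&&\text{if }h\le u/2,\\
\PP(\zeta_j=0)&\le e^{-4h/u},&\quad t_j&\le4L/(uh)&&\text{if }h\ge2u .
\end{aligned}
\end{equation}
The bounds on $t_j$ follow from Wald's identity, because the stopped walk lies in $[-2/u,2L/u]$. By Hoeffding's lemma, $\exp\{8(u-h)S_k\}$ is a supermartingale, which gives the probability bound in the second line. For the first line, put $y=1-h/u\ge\max\{1/2,|h|/u\}$. The upper boundary is reached with probability at most $e^{-8yL}$. By Hoeffding's inequality, $S_k>-1/u$ holds at $k=L/u^2$ with probability at most $e^{-y^2L/2}$. Each of these is at most $e^{-yL/4}\le e^{-L/16-|h|/(2u)}$, which proves \eqref{test}.

From \eqref{test} we deduce
\begin{equation}\label{sums}
\begin{gathered}
\|\zeta_jh-h^+\|\le cu_j,\qquad\sum_{j=i}^{i+L}u_j^2t_j\le cL,\\
\sum_{j=i+1}^{i+L}\big(1+h^2/u_j^2\big)\PP(\zeta_j\ne\zeta_{j-1})\le c .
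\end{gathered}
\end{equation}
The first bound is immediate. In the second, the terms with $h\le u_j/2$ are at most $4$, those with $h\ge2u_j$ add up to at most $4L$, and at most two others remain. In the third, the terms with $h\le u_j/2$ are at most $ce^{-L/16}$, those with $h\ge4u_j$ are at most $ce^{-h/u_j}$, and at most three others remain, each at most $17$.

Draw $J=j$ with probability $4^{i-j}$ for $i<j\le i+L$, and put
\[
R=\big(\zeta_i\bar\xi_m-\bar\xi_m^{\,+}\big)+4^{J-i}(\zeta_J-\zeta_{J-1})\,\bar\xi_{4^J}.
\]
The second summand is omitted with the remaining probability. The three tests and the two averages use separate observations. The means telescope to $\E[R]=h\,\E[\zeta_{i+L}]-\E[\bar\xi_m^{\,+}]$, which gives the first part of \eqref{R}. The first summand has norm at most $\|\zeta_ih-h^+\|+2\|\bar\xi_m-h\|\le c/\sqrt m$. By \eqref{sums}, the second has second moment at most
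\[
\sum_j4^{j-i}(h^2+4^{-j})\PP(\zeta_j\ne\zeta_{j-1})\le c/m .
\]
Finally, the expected number of observations is $m+t_i+\sum_j4^{i-j}(t_j+t_{j-1}+4^j)$, which is at most $cLm$ by \eqref{sums}. This establishes \eqref{R} and \eqref{goal}, and finishes the proof of Theorem \ref{th3}.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bahadur, R.R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.
\item Bhandari, S.K. and Bose, A. (1990). Existence of unbiased estimates in sequential binomial experiments. \emph{Sankhy\=a A} 52, 127--130.
\item Bielecki, T.R., Cialenco, I., Pitera, M. and Schmidt, T. (2019). Fair estimation of capital risk allocation. arXiv:1902.10044.
\item Blanchet, J.H. and Glynn, P.W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Proc. Winter Simulation Conference}, 3656--3667.
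\item Blanchet, J.H., Glynn, P.W. and Pei, Y. (2019). Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.
\item Coifman, R.R. (1974). A real variable characterization of $H^p$. \emph{Studia Math.} 51, 269--274.
\item Frazier, M. and Jawerth, B. (1990). A discrete transform and decompositions of distribution spaces. \emph{J. Funct. Anal.} 93, 34--170.
\item Furman, E. and Zitikis, R. (2008). Weighted risk capital allocations. \emph{Insurance Math. Econom.} 43, 263--269.
\item Gribkova, N., Su, J. and Zitikis, R. (2022). Empirical tail conditional allocation and its consistency under minimal assumptions. \emph{Ann. Inst. Statist. Math.} 74, 713--735.
\item Gribkova, N. and Zitikis, R. (2017). Weighted allocations, their concomitant-based estimators, and asymptotics. arXiv:1710.03305.
\item Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. \emph{Constr. Approx.} 33, 331--363.
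\item Levy, D., Carmon, Y., Duchi, J. and Sidford, A. (2020). Large-scale methods for distributionally robust optimization. arXiv:2010.05893.
\item McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} 17, 301--315.
\item Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM} 32, 938--949.
\item Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 1026--1043.
\item Serfling, R. and Xiao, P. (2007). A contribution to multivariate L-moments: L-comoment matrices. \emph{J. Multivariate Anal.} 98, 1765--1781.
\item Stein, E.M. (1969). Note on the class $L\log L$. \emph{Studia Math.} 32, 305--310.
\item Stein, E.M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\item Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.} 18, 215--230.
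\item Yang, S.S. (1981). Linear combination of concomitants of order statistics with application to testing and estimation. \emph{Ann. Inst. Statist. Math.} 33, 463--470.
\end{list}

\end{document}
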